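# THE OPTIMAL RATE OF STOCHASTIC APPROXIMATION FOR QUASI-ISOTONIC FIELDS

Claude

*Autonomous unpublished manuscript*

## Foreword

The root of a quasi-isotonic vector field is to be found from random observations. The root lies in the unit ball, and the second moments of the observations have a known bound $\sigma^2$. At distance $r$ from the root the strength of the field is at least $\mu(r)$, where $\mu\le\sigma/4$ is an arbitrary positive nondecreasing function. The number of observations needed for accuracy $\varepsilon$ and confidence $1-p\ge 0.9$ is shown to be

$$\sigma^2\int_\varepsilon^1\frac{dr}{r\,\mu(r)^2}+\frac{\sigma^2\log(1/p)}{\mu(\varepsilon)^2},$$

up to absolute factors in this number and in the accuracy. It is attained in every dimension by a scheme which is given $\varepsilon$ but not $\mu$.

A second scheme is given neither. It returns a confidence ball which attains the same bound for all $\mu$ at once, with factors polynomial in the dimension. Given a bound on the frequency of outliers, both schemes tolerate them up to the order at which the problem becomes unsolvable.

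## 1. INTRODUCTION AND MOTIVATION

Let $m(x)=Eg(x,\omega)$, $x\in\mathbb R^d$, be a vector field whose values are observed with a random error, and consider the equation

$$m(x)=0. \qquad /1/$$

The optimality condition of an unconstrained stochastic program has this form. The classical method (Robbins, Monro (1951), Blum (1954)) is the recursion

$$x_{t+1}=x_t-\gamma_t\,g(x_t,\omega_t). \qquad /2/$$

Its speed depends on how well the gains $\gamma_t$ suit the unknown shape of $m$, and one outlier can spoil it.

Mukerjee (1981) proposed to fit an isotonic function on a lattice and to observe next to its root. Dupač (1987) and Charamza (1989) carried the idea over to $\mathbb R^d$ for *quasi-isotonic* fields, that is, fields with

$$\langle m(x),x-\theta\rangle\ge0 \qquad /3/$$

for some point $\theta$. We call $\theta$ the root, also when $m$ is discontinuous. Charamza estimates it by minimizing over $u$ the criterion

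$$\sum_x n(x)\,\frac{\langle\bar y(x),x-u\rangle^-}{\|x-u\|}, \qquad /4/$$

where $\bar y(x)$ is the mean of the $n(x)$ observations at $x$, and $s^-=\max(0,-s)$. For a continuous field with strict inequality in /3/ and a sufficiently fine lattice, he proves that the estimates eventually avoid the cells on which $\|m\|$ is large. No rate is given.

Behind these schemes lies a general question. How fast can the root of a given field be found, and can a scheme guided by the shape restriction reach this speed without being told what it is?

For motivation take $d=1$ and suppose that $|m|\ge\mu(r)$ at distance $r$ from the root. The sign of $m$ at such a point is revealed by about $\sigma^2/\mu(r)^2$ observations. Bisection needs one sign for each dyadic $r$, which suggests the quantity

$$N(\varepsilon,p)=\sigma^2\int_\varepsilon^1\frac{dr}{r\,\mu(r)^2}+\frac{\sigma^2\log(1/p)}{\mu(\varepsilon)^2}. \qquad /5/$$

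This count ignores three difficulties. The function $\mu$ is unknown. Any one of many decisions may be wrong. In several dimensions $m(x)$ may be almost orthogonal to $x-\theta$. We prove that /5/ is nevertheless the correct order, with no continuity of $m$ and no regularity of $\mu$ beyond monotonicity.

Several special cases are known. For $d=1$ and a known constant $\mu$, the problem is noisy binary search (Burnashev, Zigangirov (1974), Karp, Kleinberg (2007)). Power functions $\mu$ were treated by Castro and Nowak (2008). For convex minimization with known power growth, restarted versions of /2/ are available (Juditsky, Nesterov (2014), Yang, Lin (2018)). The methods of Juditsky and Nesterov and of Ramdas and Singh (2013) for unknown power growth lose logarithmic factors.

The closest work is that of Chatterjee, Duchi, Lafferty and Zhu (2016). They bound the difficulty of an individual convex problem by a modulus of continuity, and they attain this bound up to logarithmic factors for $d=1$ under a growth condition. Further scalar schemes are due to Frazier, Henderson and Waeber (2019) and to Yu, Banerjee and Ritov (2025); the latter adapts to regular, flat and discontinuous roots. We know of no earlier result, even for $d=1$, that determines the order for every $\mu$ or attains all these orders by one scheme.

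Our tools are largely classical. Averaged projected steps, selection by a majority and nested hard examples go back to Nemirovski and Yudin (1983). Cuts through the centre of gravity are due to Levin (1965), and search with backtracking to Feige, Raghavan, Peleg and Upfal (1994). A search over the gain of /2/ is also used by Carmon and Hinder (2022).

In Chapter 2 the accuracy is prescribed and /5/ is attained with absolute constants. In Chapter 3 the accuracy is found by the scheme itself. Chapter 4 gives the lower bound. Unlike Charamza, we assume second moments and do not confine the observations to a lattice. The results concern orders of magnitude, and the numerical constants are far from optimal.

## 2. PRESCRIBED ACCURACY

Notation:

1/ $B(z,r)$ is the closed Euclidean ball with centre $z$ and radius $r$,

2/ $\Pi_X$ is the projection onto $X$, and $\Pi=\Pi_{B(0,1)}$,

3/ $n$ is the number of observations available, $0<p\le 1/10$ and $0<\varepsilon\le1$,

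4/ logarithms are natural, and all choices in the algorithms are made measurably.

**ASSUMPTIONS:**

**A0** Let $\mathcal F_t$ be the history up to time $t$. The point $x_t$ is $\mathcal F_{t-1}$-measurable. The value $g_t=g(x_t,\omega_t)$ and the recorded observation $y_t$ are $\mathcal F_t$-measurable. Whenever $\|x_t\|\le9$,

$$E[g_t\mid\mathcal F_{t-1}]=m(x_t),\qquad E[\|g_t\|^2\mid\mathcal F_{t-1}]\le\sigma^2,\qquad P[y_t\ne g_t\mid\mathcal F_{t-1}]\le\alpha .$$

This holds for every rule of choosing $x_t$. The bounds $\sigma>0$ and $0\le\alpha\le1$ are known. The values of the outliers $y_t\neq g_t$ are arbitrary.

**A1** There is $\theta\in B(0,1)$ such that /3/ holds for $\|x\|\le9$.

**A2** For a positive nondecreasing function $\mu$ on $(0,\infty)$, at least one of the following holds.

a/ $\langle m(x),x-\theta\rangle\ge\mu(\|x-\theta\|)\,\|x-\theta\|$ for $\|x\|\le 9$, $x\ne\theta$.

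b/ There is a maximal monotone operator $M$ with $m(x)\in M(x)$ for all $x$, and $\|v\|\ge\mu(\|x-\theta\|)$ whenever $x\neq\theta$ and $v\in M(x)$.

By compactness, every continuous field with strict inequality in /3/ for $x\ne\theta$ satisfies a/ for some $\mu$. For a continuous isotone field, meaning $\langle m(x)-m(x'),x-x'\rangle\ge0$, one can take $M=m$ in b/. Thus b/ covers a rotation of the plane through a right angle, for which the left side of /3/ vanishes identically.

\- - -

Observations are made in blocks. The *block* $(z,\delta,b)$ consists of $b$ observations at the points

$$x_1=z,\qquad x_{t+1}=\Pi_{B(z,\delta)}\Big(x_t-\frac{\delta}{\sigma\sqrt b}\,y_t\Big). \qquad /6/$$

Its means are denoted by $\bar x$ and $\bar y$. The mean $\bar y$ takes the place of $\bar y(z)$ in /4/. We shall see that a large $\bar y$ separates $\theta$ from a whole neighbourhood of $z$, whereas a small $\bar y$ places $\bar x$ near $\theta$ if the block is long enough.

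Both schemes proceed in stages $k=0,\dots,K$. A stage is a sequence of steps, and a step uses at most $L$ blocks. Put $\ell=\lceil\log(1/p)\rceil$ and let $K$ be the largest integer with

$$2^K\le\min\Big\{\frac{n}{10^4L\ell},\ \frac1{2000L\alpha}\Big\}, \qquad /7/$$

where $1/0=\infty$. If $K<0$, no stage is made. Define

$$b_k=2^k,\qquad \tau_k=\frac{6000L\sigma}{\sqrt{b_k}},\qquad s_k=100(\ell+K-k+1). \qquad /8/$$

**ALGORITHM 1**

Take $L=1$ and $r_h=2^h\varepsilon$. Let $H$ be the least integer with $r_H\ge1$. Put $\theta_{-1}=0$. For $k=0,\dots,K$ do the following.

1/ Set $c=\theta_{k-1}$ and $h=0$.

2/ (One step.) Make the block $(c,4r_h,b_k)$. If $\|\bar y\|>2\tau_k$, *expand*: replace $h$ by $\min(h+1,H)$. Otherwise *contract*: replace $c$ by $\Pi\bar x$ and $h$ by $\max(h-1,0)$. In either case record the current $c$.

3/ Let $T$ be the number of steps made in this stage and $G$ the largest $h$ reached in it. If $T<8G+s_k$, return to 2/.

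4/ Among the balls centred at recorded points and containing more than $T/2$ recorded points, take a smallest one. Let $\theta_k$ be its centre.

Only the records of the current stage are used, and they are counted with multiplicity. The estimate is $\hat\theta=\theta_K$. If $K<0$, or if more than $n$ observations would be needed, stop with $\hat\theta=0$.

\- - -

**THEOREM 1:** There is an absolute constant $C$ with the following property. If A0, A1, A2 hold and

$$n\ge C\,N(\varepsilon,p),\qquad \mu(\varepsilon)^2\ge C\alpha\sigma^2,$$

then the estimate of Algorithm 1 satisfies $P[\|\hat\theta-\theta\|>12\varepsilon]\le p$.

The proof is in Appendix 1. The algorithm does not use $\mu$, and the bound does not contain $d$.

## 3. ADAPTIVE APPROACH

We now remove $\varepsilon$ from the input. The danger is that the search region may shrink long before the blocks are long enough to detect a weak field. Therefore the region will contract only when a quasi-isotonic fit certifies the position of the root.

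In this chapter

$$L=2\lceil 8d\log(40(d+1))\rceil,\qquad \Lambda=80(d+1),\qquad R_j=2^{1-j}.$$

Algorithm 2 describes one step of stage $k$, and Algorithm 3 is the whole scheme.

**ALGORITHM 2**

The input is a point $c\in B(0,1)$ and a radius $r\le2$.

1/ Put $\delta=r/(10(d+1))$ and $X=B(c,2r)$.

2/ If $\operatorname{diam}X\le r/2$, go to 4/. Otherwise, if $L$ blocks have already been made, report failure. If not, let $\bar z$ be the centre of gravity of $X$, and take $u_1,u_2\in X$ with $\|u_1-u_2\|=\operatorname{diam}X$. Make the blocks $(z_i,\delta,b_k)$, $i=1,2$, where

$$z_i=\frac{d\,\bar z+u_i}{d+1}.$$

3/ If both blocks have $\|\bar y\|\le\Lambda\tau_k$, report failure. Otherwise accept one block with $\|\bar y\|>\Lambda\tau_k$ and denote its centre by $z$. Replace $X$ by

$$X\cap\{u:\langle\bar y,z-u\rangle\ge0\}$$

and return to 2/.

4/ If $X$ contains a ball $B(c',\delta/2)$ with $\|c'-c\|\le r$, return $\Pi c'$. Otherwise report failure.

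\- - -

REMARK 1: The set $X$ consists of those $u\in B(c,2r)$ at which the criterion /4/, computed from the accepted pairs $(z,\bar y)$, vanishes. These are the roots of the quasi-isotonic regression of the accepted means.

\- - -

**ALGORITHM 3**

Put $\theta_{-1}=0$ and $j_{-1}=0$. For $k=0,\dots,K$ do the following.

1/ Set $c=\theta_{k-1}$ and $j=j_{k-1}$. Throughout the stage, $T$ is the number of steps made in it and $G$ is the largest value of $j-j_{k-1}$ reached in it.

2/ If fewer than $Lb_k$ observations remain, the stage is *interrupted*; go to 4/. Otherwise apply Algorithm 2 to $c$ and $R_j$. If a point is returned, take it as the new $c$, increase $j$ by one, and record the new ball $B(c,R_j)$. In case of failure replace $j$ by $\max(j-1,0)$.

3/ If $T<8G+s_k$, return to 2/. Otherwise the stage is *completed*.

4/ If $T\ge s_k$, look for a ball $B(c^*,R_{j^*})$ which contains more than $T/100$ of the balls recorded in this stage. Here $c^*$ must be the centre of a recorded ball and $j^*>j_{k-1}$. Take $j^*$ as large as possible and put $(\theta_k,j_k)=(c^*,j^*)$. If there is no such ball, or if $T<s_k$, put $(\theta_k,j_k)=(\theta_{k-1},j_{k-1})$.

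Stop after stage $K$ or after an interrupted stage. The output $\hat B$ is the last of the balls $B(\theta_k,R_{j_k})$, $k\ge-1$.

\- - -

**THEOREM 2:** There is an absolute constant $C$ such that, under A0 and A1, both of the following hold with probability at least $1-p$.

a/ $\theta\in\hat B$.

b/ The radius of $\hat B$ is at most $80\,d\,\varepsilon$ for every $\mu$ satisfying A2 and every $\varepsilon\in(0,1]$ such that

$$n\ge Cd^6N(\varepsilon,p),\qquad\mu(\varepsilon)^2\ge Cd^6\alpha\sigma^2 .$$

The proof is in Appendix 2. Part a/ does not use A2, so the confidence ball is valid for all fields satisfying A0 and A1.

In the two corollaries, $\alpha=0$. The positive constants $C'$ and $\gamma$ may depend on $d,\sigma,p$ and $\mu$, but not on $n$.

**COROLLARY 1:** Assume A0, A1, A2 and let $\beta,\kappa>0$. For all large $n$, with probability at least $1-p$, the ball $\hat B$ contains $\theta$ and its radius is bounded as follows.

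| $\mu(r)$ for $r\le1$ | bound on the radius |
|---|---|
| $\beta r^\kappa$ | $C'n^{-1/(2\kappa)}$ |
| $\beta/\log^\kappa(e/r)$ | $C'\exp(-\gamma n^{1/(2\kappa+1)})$ |
| $\beta$ | $C'\exp(-\gamma n)$ |

PROOF: For fixed $p$, the quantity /5/ is of order $\varepsilon^{-2\kappa}$, $\log^{2\kappa+1}(e/\varepsilon)$ and $\log(e/\varepsilon)$, respectively. Apply Theorem 2.

\- - -

**COROLLARY 2:** Assume A0. Let $m$ be continuous and isotone with $m(\theta)=0$, $\|\theta\|\le1$. Put

$$\mu(r)=\inf_{\|x-\theta\|\ge r}\|m(x)\|,\qquad w(\eta)=\sup\{\|x-\theta\|:\|m(x)\|\le\eta\}.$$

Suppose that $\mu$ is positive and that $\mu(\lambda r)\ge2\mu(r)$ for some $\lambda>1$ and all small $r$. Then for all large $n$, with probability at least $1-p$, the ball $\hat B$ contains $\theta$ and has radius at most $160\,d\,w(C'/\sqrt n)$.

PROOF: Splitting the integral in /5/ at the points $\lambda^i\varepsilon$ gives $N(\varepsilon,p)\le\text{const.}/\mu(\varepsilon)^2$. Take $\eta=C'/\sqrt n$ and $\varepsilon=2w(\eta)$. Then $0<\varepsilon\le1$ for large $n$, and $\mu(\varepsilon)\ge\eta$. Theorem 2 applies if $C'$ is large enough.

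\- - -

Any point $u$ is a root of the isotone field $m-m(u)$. Under standard normal errors, $n$ observations cannot reliably distinguish this field from $m$ when $\sqrt n\,\|m(u)\|$ is small. Thus $w$ is the local benchmark of Chatterjee et al. (2016). Corollary 2 attains it without logarithmic factors in every fixed dimension, also for fields which are not gradients.

REMARK 2: Let A0, A1, A2 hold with $\alpha=0$. Run Algorithm 3 successively with $n=2^i$ and $p=1/(10i^2)$, $i=1,2,\dots$. By the Borel–Cantelli lemma, almost surely all but finitely many of the balls contain $\theta$ and their radii tend to zero.

REMARK 3: For $d=1$ one may replace each observation by its sign. Then $\sigma=1$ and $m(x)=P[g(x,\omega)>0]-P[g(x,\omega)<0]$. If this function satisfies A1 and A2, the theorems locate the root of the function of medians without any moment condition.

## 4. LOWER BOUND

In this chapter a procedure may be randomized, may observe anywhere in $\mathbb R^d$, and may know $\mu$ and $\varepsilon$.

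**THEOREM 3:** Let $d\ge1$, $0<\varepsilon\le1$ and $0<p\le1/10$. Let $\mu$ be nondecreasing with $0<\mu\le\sigma/4$. Suppose that a procedure with at most $n$ observations satisfies

$$P[\|\hat\theta-\theta\|>\varepsilon/32]\le p$$

in every problem in which A0, A1 and both parts of A2 hold and $m$ is a subgradient of a convex function. Then

$$n\ge N(\varepsilon,p)/60\qquad\text{and}\qquad\mu(\varepsilon)^2>\alpha\sigma^2/8 .$$

The proof is in Appendix 3.

Thus both conditions of Theorem 1 are necessary, up to absolute factors in the conditions and in the accuracy. By Theorem 2, in a fixed dimension ignorance of both $\mu$ and $\varepsilon$ costs only constant factors. We do not know whether these factors can be made independent of $d$.

## APPENDIX 1

Below, $C_1,C_2,\dots$ are absolute constants. We begin with two elementary estimates. By /7/ and /8/,

$$L\sum_{k=0}^Kb_ks_k\le100L\,2^K(2\ell+4)\le n/25. \qquad /L1/$$

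If $\rho_1,\rho_2,\dots\in[\varepsilon,2]$ is a finite geometric sequence with ratio 2, then

$$\sigma^2\sum_i\mu(\rho_i)^{-2}\le2N(\varepsilon,p). \qquad /L2/$$

Indeed, the first term of the sum is at most $\mu(\varepsilon)^{-2}$. Every other term is at most $(\log2)^{-1}\int_{\rho_i/2}^{\rho_i}dr/(r\mu(r)^2)$, and the range $[1,2]$ contributes at most $\mu(\varepsilon)^{-2}$ to these bounds. Finally, $\log(1/p)>2$.

We also note that A0 and A2 imply $\mu(r)\le\sigma$ for $r\le2$, and that all our blocks lie in $B(0,9)$.

**LEMMA 1:** Assume A0 and A1. Consider a block $(z,\delta,b)$ with $B(z,\delta)\subset B(0,9)$, and let $\tau>0$. Given the history before the block, outside an event of probability at most $3\sigma/(\tau\sqrt b)+b\alpha$ the following hold.

a/ $\langle\bar y,z-\theta\rangle\ge\delta\|\bar y\|-\tau\max(\delta,\|z-\theta\|)$.

b/ If A2 holds and $a,\rho>0$ satisfy $\|\bar y\|\le a\tau$ and $\mu(\rho)\ge9(a+1)\tau$, then $\|\bar x-\theta\|\le(9\rho+\delta)/8$.

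PROOF: Put $e_t=g_t-m(x_t)$ and

$$V_1=\frac{\sigma}{2\sqrt b}+\frac{\sum\|g_t\|^2}{2\sigma b^{3/2}},\qquad V_2=\frac1{b\delta}\Big|\sum\langle e_t,x_t-z\rangle\Big|,\qquad V_3=\frac1b\Big\|\sum e_t\Big\|.$$

By A0 and the orthogonality of martingale differences, each $V_i$ has conditional mean at most $\sigma/\sqrt b$. Call the block *good* if it contains no outlier and $V_1+V_2+V_3\le\tau$. Markov's inequality gives the stated bound for the complementary event. Assume that the block is good.

Let $\gamma=\delta/(\sigma\sqrt b)$. For $u\in B(z,\delta)$, the recursion /6/ gives

$$\|x_{t+1}-u\|^2\le\|x_t-u\|^2-2\gamma\langle y_t,x_t-u\rangle+\gamma^2\|y_t\|^2 .$$

Summation yields $b^{-1}\sum\langle y_t,x_t-u\rangle\le\delta V_1$. Maximizing over $u\in B(z,\delta)$, we obtain

$$b^{-1}\sum\langle y_t,x_t-z\rangle\le\delta V_1-\delta\|\bar y\|.$$

Since $m(x_t)=y_t-e_t$, it follows for every $u\in\mathbb R^d$ that

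$$\frac1b\sum\langle m(x_t),x_t-u\rangle\le\langle\bar y,z-u\rangle-\delta\|\bar y\|+\tau\max(\delta,\|z-u\|). \qquad /L3/$$

For $u=\theta$ the left side is nonnegative. This proves a/.

Under the hypotheses of b/, /L3/ and $\|z-\bar x\|\le\delta$ give

$$\frac1b\sum\langle m(x_t),x_t-u\rangle\le\frac{\mu(\rho)}9\big(\delta+\|\bar x-u\|\big). \qquad /L4/$$

In case A2a/ we have $\langle m(x_t),x_t-\theta\rangle\ge\mu(\rho)(\|x_t-\theta\|-\rho)$. Taking $u=\theta$ and using the convexity of the norm, we get

$$\|\bar x-\theta\|-\rho\le(\delta+\|\bar x-\theta\|)/9,$$

which is the assertion.

In case A2b/ we argue in the manner of Brøndsted and Rockafellar (1965). The theorem of Minty (1962) states that for a maximal monotone $M$, any $x$ and any $\lambda>0$, there is $u$ with $\lambda(x-u)\in M(u)$. Put $D_0=(\rho+\delta)/8$ and choose $u$ such that

$$v=\mu(\rho)(\bar x-u)/D_0\in M(u).$$

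Let $D=\|\bar x-u\|$. By monotonicity, the left side of /L4/ is at least $\langle v,\bar x-u\rangle$. Hence $D^2/D_0\le(\delta+D)/9$. If $D\ge D_0$, this gives $D\le\delta/8<D_0$, a contradiction. Therefore $D<D_0$, so $\|v\|<\mu(\rho)$ and consequently $\|u-\theta\|<\rho$. Thus $\|\bar x-\theta\|\le D_0+\rho=(9\rho+\delta)/8$.

\- - -

In stage $k$ we use Lemma 1 with $\tau=\tau_k$. A step is *good* if all its blocks are good, and *bad* otherwise. Let $W=W(T)$ be the number of bad steps among the first $T$ steps of the stage. Steps which are not made count as good.

**LEMMA 2:** With probability at least $1-p$, in every stage $k$,

$$W(T)\le T/100\qquad\text{for all }T\ge s_k. \qquad /L5/$$

PROOF: By /7/, /8/ and Lemma 1, a block fails to be good with conditional probability at most $1/(1000L)$. Hence a step is bad with conditional probability at most $10^{-3}$. Since $1+10^{-3}(e^2-1)\le e^{1/100}$, the process $\exp(2W(T)-T/100)$ is a nonnegative supermartingale starting at 1.

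If /L5/ fails, this process exceeds $e^{s_k/100}$. By the maximal inequality, the probability of this is at most $e^{-(\ell+K-k+1)}$. The sum over $k$ is at most $e^{-\ell}\le p$.

\- - -

PROOF OF THEOREM 1: Consider the algorithm without the limit of $n$ observations and assume /L5/. We show that the estimate is accurate and that the limit is not exceeded.

Let $i_k$ be the least $i\in\{0,\dots,H\}$ with $\mu(r_i)\ge27\tau_k$. Put $i_k=H+1$ if there is none, and $i_{-1}=H+1$. The sequence $f_k=i_k+1$ is nonincreasing.

*One step.* Fix $k$ and write $f=f_k$. For a state $(c,h)$, let $a$ be the least integer with

$$a\ge h,\qquad\|c-\theta\|\le r_f+r_a .$$

Put $\Phi=2a-h$, so that $h\le a\le\Phi$. Primes denote values after the step.

A good contraction gives $\|c'-\theta\|\le r_f+r_h/2$. This is Lemma 1b/ with $\rho=r_{i_k}$ if $i_k\le H$; otherwise it is trivial because $r_f\ge4$. Hence $\Phi'=a'=h'=\max(h-1,0)$.

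A good expansion requires $\|c-\theta\|>2r_h$, since otherwise Lemma 1a/ gives $\|\bar y\|\le2\tau_k$. As $\|c-\theta\|\le2$, we have $h<H$ and $h'=h+1$. If $a>h$, then $\Phi'=\Phi-1$. If $a=h$, then $2r_h<r_f+r_h$, so $h<f$ and $\Phi'=h+1\le f$.

Any step moves $c$ by at most $4r_h$. Hence $a'\le a+3$ and $\Phi'\le\Phi+7$.

For $\Psi=\max(\Phi-f,0)$ we conclude that

$$\Psi'\le\max(\Psi-1,0)\ \text{ in a good step},\qquad\Psi'\le\Psi+7\ \text{ in a bad step}. \qquad /L6/$$

*Accuracy of a finished stage.* Before the first good contraction, every good step raises $h$ by one and every bad step lowers it by at most one. This initial part therefore has at most $G+2W$ steps. Immediately after the first good contraction, $\Psi\le G$.

A later step which ends with $\Psi>0$ is either bad or lowers $\Psi$. By /L6/ there are at most $W+(G+7W)$ such steps. The total number of steps ending with $\Psi>0$ is thus at most

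$$2G+10W+1\le T/4+T/10+1<T/2 .$$

If $\Psi=0$, then $a\le f$ and $\|c-\theta\|\le2r_f$. So more than half of the recorded points lie in $B(\theta,2r_f)$. The ball chosen in 4/ has radius at most $4r_f$ and contains one of these points. Therefore

$$\|\theta_k-\theta\|\le6r_{f_k}. \qquad /L7/$$

This inequality also holds for $k=-1$.

*Length of a stage.* By /L7/ for the preceding stage, initially $\Phi\le2f_{k-1}+6$. From /L6/ and $f_k\le f_{k-1}$ we get $G\le2f_{k-1}+6+7W$. The stopping rule ensures $T\le8G+s_k$ throughout the stage. For $T\ge s_k$, /L5/ now gives

$$0.44\,T\le16i_{k-1}+64+s_k.$$

Since $s_k\ge400$, the stage finishes after at most $37i_{k-1}+3s_k$ steps. By induction, this bound and /L7/ hold for all stages.

*Number of observations.* If $0\le i<i_{k-1}$, then $b_k\le C_1\sigma^2/\mu(r_i)^2$. For $k\ge1$ this follows from $\mu(r_i)<27\tau_{k-1}$, and for $k=0$ from $\mu(r_i)\le\sigma$. The $b_k$ grow geometrically, so by /L2/

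$$\sum_kb_ki_{k-1}=\sum_{i=0}^H\ \sum_{k:\,i<i_{k-1}}b_k\le2C_1\sigma^2\sum_{i=0}^H\mu(r_i)^{-2}\le4C_1N(\varepsilon,p).$$

Together with /L1/, the number of observations is at most $148C_1N(\varepsilon,p)+3n/25$. This is at most $n$ when $C$ is large.

Finally, /7/ and the two hypotheses give $2^K\ge C\sigma^2/(4\cdot10^4\mu(\varepsilon)^2)$. For large $C$ we have $K\ge0$ and $27\tau_K\le\mu(\varepsilon)$. Then $f_K=1$, and /L7/ gives $\|\theta_K-\theta\|\le12\varepsilon$.

\- - -

## APPENDIX 2

**LEMMA 3:** Assume A0 and A1, and suppose that all blocks of a run of Algorithm 2 are good.

a/ If a point is returned, it lies within $r/2$ of $\theta$.

b/ If A2 holds, $\|c-\theta\|\le r$ and $\mu(\delta)\ge9(\Lambda+1)\tau_k$, then a point is returned.

PROOF: For an accepted block put $v=\bar y/\|\bar y\|$. Lemma 1a/ gives

$$\langle v,z-\theta\rangle\ge\delta-\max(\delta,\|z-\theta\|)/\Lambda . \qquad /L8/$$

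Note that $z\in B(c,2r)$ and $4r/\Lambda=\delta/2$.

a/ Let $c'$ be the point found in 4/ and suppose that $\|c'-\theta\|>r/2$. Choose $t\in(0,1]$ such that $u=c'+t(\theta-c')$ satisfies $r/2<\|u-c'\|\le r$. Then $u\in B(c,2r)$.

For every accepted block, $\langle v,z-c'\rangle\ge\delta/2$, because $B(c',\delta/2)\subset X$. Also

$$t\|z-\theta\|\le\|z-c'\|+\|u-c'\|\le4r.$$

By /L8/,

$$\langle v,z-u\rangle\ge(1-t)\delta/2+t\delta-4r/\Lambda\ge0 .$$

Hence $u\in X$, which contradicts $\operatorname{diam}X\le r/2$. The projection $\Pi$ does not increase the distance to $\theta$.

b/ Now $\|z-\theta\|\le3r$, and /L8/ shows that $X$ always contains $B(\theta,\delta/2)$. So there is no failure in 4/.

Suppose that there is a failure in 3/. Lemma 1b/ with $\rho=\delta$ gives $\|z_i-\theta\|\le\delta+10\delta/8$ for $i=1,2$. Hence $\|z_1-z_2\|\le4.5\,\delta$. This is impossible, because $\|z_1-z_2\|=\operatorname{diam}X/(d+1)>5\delta$.

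It remains to exclude a failure in 2/. By Grünbaum (1960), each side of a hyperplane through the centre of gravity of a convex body contains at least $1/e$ of its volume. The point $z_i$ is the centre of gravity of the body $(dX+u_i)/(d+1)\subset X$, whose volume is at least $e^{-1}\operatorname{vol}X$. Each cut therefore removes at least the fraction $e^{-2}$ of $X$. It also retains at least this fraction, so $X$ is a convex body in every run.

After $L/2$ cuts we would have

$$\frac{\operatorname{vol}X}{\operatorname{vol}B(c,2r)}\le\exp(-e^{-2}L/2)<(40(d+1))^{-d}=\frac{\operatorname{vol}B(\theta,\delta/2)}{\operatorname{vol}B(c,2r)},$$

which contradicts $B(\theta,\delta/2)\subset X$.

\- - -

PROOF OF THEOREM 2: Assume /L5/. This event depends neither on $\mu$ nor on $\varepsilon$.

By Lemma 3a/, every ball recorded in a good step contains $\theta$. Any collection of more than $T/100$ recorded balls, with $T\ge s_k$, includes such a ball. Hence $\theta\in B(\theta_k,R_{j_k})$ for all $k$, which proves a/.

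Call $j$ the index of the ball $B(c,R_j)$. We shall use the following fact.

(F) If $T\ge s_k$ and more than $T/100$ good steps record balls of index at least $i$, then $j_k\ge i-2$.

Indeed, these balls all contain $\theta$. So they lie in the ball of radius $3R_i\le R_{i-2}$ around the centre of any one of them.

Put $\delta_j=R_j/(10(d+1))$ and let $J$ be the largest integer with $\delta_{J+1}\ge\varepsilon$. Then $R_J<40(d+1)\varepsilon\le80d\varepsilon$. It suffices to prove that the final index is at least $J$, and we may assume $J\ge1$.

Let $h_k$ be the least $j\in\{0,\dots,J+1\}$ with $\mu(\delta_j)<9(\Lambda+1)\tau_k$. Put $h_k=J+2$ if there is none.

*A stage is long only if it makes progress.* We claim that every stage, completed or interrupted, satisfies

$$T\le10(j_k-j_{k-1})+2s_k. \qquad /L9/$$

We may assume $T\ge s_k$. Put $q=\lfloor T/50\rfloor+1$. Each of the indices $j_{k-1}+1,\dots,j_{k-1}+G$ has been recorded. If $G\ge q$, take one record for each of the $q$ largest indices. More than $T/100$ of these come from good steps, so (F) gives $j_k\ge j_{k-1}+G-q-1$. Thus

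$$G\le j_k-j_{k-1}+T/50+2,$$

and this is also true if $G<q$. Inserting it into $T\le8G+s_k$ gives /L9/.

*A stage is completed only when its blocks have become too short.* We claim that a completed stage satisfies

$$j_k\ge h_k-2. \qquad /L10/$$

Write $h=h_k$. We may assume $j_{k-1}<h$, so $h\ge1$. For a state $(c,j)$, let $a$ be the largest integer in $[0,j]$ with $\|c-\theta\|\le R_a$. It exists because $R_0=2$. Put

$$\Psi=\min(2a-j,\ h-1).$$

Initially $\Psi=j_{k-1}$, and always $\Psi\le j\le j_{k-1}+G$. Call a step successful if Algorithm 2 returns a point. There are three kinds of good steps.

1/ A success gives $a'=j'=j+1$ by Lemma 3a/.

2/ A failure with $a<j$ gives $a'=a$ and $j'=j-1$.

3/ A failure with $a=j$ is possible only for $j\ge h$, by Lemma 3b/. It gives $a'=j'=j-1\ge h-1$.

In all three cases $\Psi'\ge\min(\Psi+1,h-1)$. A bad step moves $c$ by at most $R_j$, so $a'\ge a-1$ and $\Psi'\ge\Psi-3$.

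It follows that at most $G+3W$ good steps start with $\Psi<h-1$, and that the stage ends with $j\ge j_{k-1}-3W$. A success raises $j$ by one. A failure lowers it by one unless $j=0$, and a failure at $j=0$ is bad. Hence the number of failures exceeds the number of successes by at most $4W$, and there are at least $T/2-2W$ successes.

Of these, at least

$$T/2-2W-W-(G+3W)\ge T/2-T/8-6T/100>T/100$$

are good and start with $\Psi=h-1$. They record balls of index at least $h$, and /L10/ follows from (F).

*Conclusion.* Suppose that the final index is less than $J$. Consider a stage $k\ge1$ and an integer $j$ with $j_{k-1}\le j<j_k$. Stage $k-1$ was completed, so /L10/ gives $h_{k-1}\le j+2\le J+1$. Therefore $\mu(\delta_{j+2})<9(\Lambda+1)\tau_{k-1}$, and

$$b_k\le C_2\Lambda^2L^2\sigma^2/\mu(\delta_{j+2})^2 .$$

The same bound holds for $k=0$, because $\mu(\delta_{j+2})\le\sigma$. Each $j$ belongs to only one stage, and $\delta_{j+2}\in[\varepsilon,2]$. By /L9/, /L1/ and /L2/, the number of observations used is at most

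$$L\sum_kb_k\big(10(j_k-j_{k-1})+2s_k\big)\le20C_2\Lambda^2L^3N(\varepsilon,p)+2n/25 .$$

Since $\Lambda^2L^3\le C_3d^6$, this is at most $n/2$ for large $C$. As $Lb_k\le n/2$, no stage was interrupted.

By /7/ and the two hypotheses, $2^K\ge Cd^6\sigma^2/(4\cdot10^4L\mu(\varepsilon)^2)$. For large $C$ this gives $K\ge0$ and $9(\Lambda+1)\tau_K\le\mu(\varepsilon)$, so $h_K=J+2$. Stage $K$ was completed, and /L10/ yields $j_K\ge J$. This contradiction proves b/.

\- - -

## APPENDIX 3

PROOF OF THEOREM 3:

*The fields.* Let $J$ be the least integer with $8\cdot4^{-J}\le\varepsilon$. For $\xi\in\{-1,1\}^J$ and $0\le j\le J$ put

$$u_j=\sum_{i=1}^j\xi_i4^{-i},\qquad I_j=[u_j-4^{-j}/2,\ u_j+4^{-j}/2].$$

The intervals are nested and contain $u_J$. Different vectors $\xi$ give points $u_J$ at distance at least $2\cdot4^{-J}>\varepsilon/16$.

Let $j(u)$ be the number of the intervals $I_0,\dots,I_{J-1}$ which contain $u$. Define

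$$\nu_0=\sigma/2,\qquad\nu_j=2\mu(8\cdot4^{-j})\quad(j\ge1),\qquad\psi_\xi(u)=\nu_{j(u)}\operatorname{sign}(u-u_J).$$

The $\nu_j$ are nonincreasing, so $\psi_\xi$ is nondecreasing. Write $x=(u,v)\in\mathbb R\times\mathbb R^{d-1}$ and put

$$m(x)=\Big(\psi_\xi(u),\ \frac\sigma2\,\frac v{\|v\|}\Big),\qquad\theta=(u_J,0),$$

with $v/\|v\|=0$ for $v=0$. This field is a subgradient of the convex function $\int_{u_J}^u\psi_\xi+\sigma\|v\|/2$.

We check A2. Let $D=\|x-\theta\|$. The left side of /3/ equals $\nu_{j(u)}|u-u_J|+\sigma\|v\|/2$. If $\|v\|\ge D/2$, it is at least $\sigma D/4\ge\mu(D)D$.

Otherwise $|u-u_J|\ge D/2$, and it suffices to have $\nu_{j(u)}\ge2\mu(D)$. This is clear for $j(u)=0$. For $j(u)=j\ge1$, both $u$ and $u_J$ lie in $I_{j-1}$, so $D\le8\cdot4^{-j}$ and the inequality follows.

At the endpoints of the intervals, $\psi_\xi$ takes the one-sided limit of smaller absolute value. The same bound therefore holds for every subgradient, and both parts of A2 are satisfied.

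Add independent $\mathcal N(0,\sigma^2/2)$ errors to the first coordinate, with no outliers. Then A0 holds, since $\|m\|^2\le\sigma^2/2$. By taking the root nearest to $\hat\theta$, the procedure identifies $\xi$ with probability at least $1-p$.

*The integral term.* Let $\xi$ be uniformly distributed, and let $n_i$ be the expected number of observations made at points with $j(u)=i$. Fix $j\in\{1,\dots,J\}$. Compare the joint law of $\xi$ and the data with the law obtained when $\psi_\xi$ is replaced by zero on $I_{j-1}$. By the chain rule, the Kullback–Leibler divergence of the first law from the second is

$$\sigma^{-2}\sum_{i\ge j}\nu_i^2n_i.$$

Outside $I_{j-1}$, the function $\psi_\xi$ depends only on $\xi_1,\dots,\xi_{j-1}$. Under the second law the digits $\xi_j,\dots,\xi_J$ are therefore all guessed with probability $2^{-(J-j+1)}$. Under the first law this probability is at least $0.9$. Reduction to this event does not increase the divergence. The binary entropy on $[0.9,1]$ is less than $0.33$, so

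$$\sigma^{-2}\sum_{i\ge j}\nu_i^2n_i\ge0.9\,(J-j+1)\log2-0.33\ge(J-j+1)/4. \qquad /L11/$$

Multiply /L11/ by $\nu_1^{-2}$ for $j=1$ and by $\nu_j^{-2}-\nu_{j-1}^{-2}\ge0$ for $j\ge2$, and sum over $j$. Both sides telescope, and we obtain

$$n\ge\sum_{i=1}^Jn_i\ge\frac{\sigma^2}4\sum_{j=1}^J\nu_j^{-2}\ge\frac{\sigma^2}{16\log4}\int_\varepsilon^1\frac{dr}{r\mu(r)^2}. \qquad /L12/$$

In the last inequality, the $j$-th term was compared with the integral over $[8\cdot4^{-j},8\cdot4^{1-j}]$.

*The confidence term.* Take two vectors $\xi$ which differ only in the last digit. Their fields differ only when $u$ lies in the closed interval $S$ between the two values of $u_J$. There the difference is at most $2\nu_J\le4\mu(\varepsilon)$. The divergence between the two laws of the data is thus at most $16n\mu(\varepsilon)^2/\sigma^2$.

The procedure distinguishes these laws with both error probabilities at most $p$. Hence

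$$16n\mu(\varepsilon)^2/\sigma^2\ge(1-2p)\log\frac{1-p}p\ge\frac12\log\frac1p .$$

Together with /L12/, this gives $N(\varepsilon,p)\le(16\log4+32)\,n\le60n$.

*Outliers.* Suppose that $\mu(\varepsilon)^2\le\alpha\sigma^2/8$, so that $\alpha>0$. Use the same two fields with different errors. For $u\notin S$ let $g=m$. For $u\in S$ let the first coordinate of $g$ be $\psi_\xi(u)/\alpha$ with probability $\alpha$ and zero otherwise, and let the other coordinates be exact.

On $S$ the second moment is at most $4\mu(\varepsilon)^2/\alpha+\sigma^2/4\le\sigma^2$. Let the recorded first coordinate always be zero there. Then A0 holds, and the recorded data are identical for the two fields. The procedure cannot succeed for both with probability $1-p$. This contradiction completes the proof.

\- - -
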